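\documentclass[aip, jmp, numerical, preprint, onecolumn, 12pt]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\ud}{\,\textrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CCC}{\mathbb{C}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bos}{\boldsymbol{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bnabla}{\boldsymbol{\nabla}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\co}{\text{co}}
\newcommand{\rme}{\textrm{e}}
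\newcommand{\rmi}{\textrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Pf}{\operatorname{Pf}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition} \newtheorem*{remark}{Remark}

\begin{document}

\title{The strong-coupling limit of the Dunkl convolution and its positivity for classical root systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Dunkl convolution is the operation that replaces the addition of vectors in the theory of radial Dunkl processes.
For special values of the coupling parameter $\beta$ it gives the eigenvalues or singular values of a sum of random matrices, and it is conjectured to be given by probability measures for all nonnegative multiplicities.
We study its action on invariant polynomials as $\beta$ tends to infinity, with fixed positive ratios between the multiplicities.
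For every root system, we show that it converges to a deterministic addition law on complex orbits.
This law is linearized by a set of polynomial cumulants, and the peak set of the root system plays the role of the Gaussian distribution.
The limit is a probability measure exactly when the sum of two real orbits is real.
We prove that this is the case for the root systems of types $A$, $B$ and $D$ and for the dihedral ones, for all ratios of multiplicities.
Type $A$ is a classical theorem of Walsh.
Type $B$ proves the conjecture of Gribinski and Marcus that the rectangular convolution of polynomials preserves nonnegative zeros when its parameter is not an integer.
For the same root systems we deduce Stam and entropy power inequalities.
The main tool is the fact that an Euler-Poisson-Darboux equation prevents a hyperbolic polynomial from developing multiple zeros.
Positivity of the limit is left open for $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ and $H_4$.
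\end{abstract}
\maketitle

\section{Introduction}\label{intro}

The theory of Brownian motion rests on the addition of vectors: the process is a sum of independent increments, and its Gaussian distribution is explained by the central limit theorem.
Dunkl processes\cite{roslervoit98} deform Brownian motion by means of a root system and its Dunkl operators,\cite{dunkl89,dunklxu} and they are not invariant under translations.
For their radial parts, the role of addition is taken by the Dunkl convolution, which expands a product of two generalized Bessel functions in terms of functions of the same kind.
When the multiplicities come from a symmetric space, this convolution is the distribution of the spectrum of a sum of two independent, rotationally invariant random matrices.
It is conjectured to be given by probability measures for all nonnegative multiplicities.\cite{rosler03,roslervoit26}
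This is known, for instance, in rank one and for three continuous series of type $B$,\cite{rosler07} but it is open in general.

The strength of the interaction is measured by a parameter $\beta$ which multiplies all the multiplicities.
Andraus and Miyashita\cite{andrausmiyashita15} studied the strong-coupling limit $\beta\to\infty$ for an arbitrary root system.
They found that the scaled process concentrates on a single orbit, the peak set,\cite{dunkl89B} and that the scaled Dunkl kernel tends to a function of the norms of its arguments alone.
In types $A$ and $B$ the peak set is given by Hermite and Laguerre zeros, and they pointed out that no such description should be expected in general.
Their limits resemble a central limit theorem, in which only the variance survives.
This suggests looking for the addition law to which that theorem belongs.

Two instances of such a law are known.
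Gorin and Marcus\cite{gorinmarcus20} showed that in type $A$ the convolution converges to the finite free convolution of polynomials,\cite{mss22} whose cumulants were introduced by Arizmendi and Perales.\cite{arizmendiperales18}
By a theorem of Walsh,\cite{walsh22} this operation preserves real zeros.
Garza-Vargas, Srivastava and Stier\cite{gss26} recently proved that it satisfies analogues of the Stam and entropy power inequalities.
In type $B_N$, Xu\cite{xu23} obtained the rectangular convolution, which depends on a parameter $M$ and describes the singular values of $N\times M$ matrices; for its cumulants, see Ref.~\onlinecite{cuenca24}.
It preserves nonnegative zeros when $M=N$,\cite{mss22} and Gribinski and Marcus\cite{gribinskimarcus22} proved the same for every integer $M\geq N$.
They conjectured that $M$ need not be an integer.
The value $M=N-1/2$ can be reduced to Walsh's theorem,\cite{cmp25} but to our knowledge the full range $M>N-1$ has remained open.
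This range corresponds exactly to the positive multiplicities of type $B_N$.

In this paper, we study the strong-coupling limit of the convolution for an arbitrary root system with positive multiplicities.
Our first result (Theorem~\ref{limittheorem}) states that the limit exists on invariant polynomials, and that it is the evaluation at one complex orbit $\bx\boxplus\by$.
This orbit is found by adding the values of certain basic invariants, which we call cumulants.
For an irreducible root system, the peak set is characterized up to scale by the vanishing of all cumulants of degree larger than two (Corollary~\ref{peakcorollary}).

Our second and main result (Theorem~\ref{realitytheorem}) states that $\bx\boxplus\by$ is real whenever $\bx$ and $\by$ are real, for all the infinite families of root systems and all ratios of multiplicities.
This is the case $\beta=\infty$ of the positivity conjecture for those families.
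In type $B$ it proves the conjecture of Gribinski and Marcus.
In type $D$ it gives a zero-preserving operation on polynomials which appears to be new, and which is not bilinear.
The proof uses no matrix model.
We extend the convolved polynomial to a solution of a wave equation with singular coefficients, and we show that such a solution cannot lose its hyperbolicity (Lemma~\ref{mainlemma}).
The argument does not cover the root systems $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ and $H_4$.

Our third result (Theorem~\ref{inequalitytheorem}) states that the reality of $\bx\boxplus\by$ implies a bound for the sum of complex orbits, together with Stam and entropy power inequalities in which the peak set gives equality.
These inequalities therefore hold for all the root systems of Theorem~\ref{realitytheorem}.

Section~\ref{definitions} contains the definitions.
We state the results and illustrate them in Sec.~\ref{mainresults}, and we prove them in Sec.~\ref{proofs}.
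Open problems are discussed in Sec.~\ref{conclusions}, and the Appendix lists the facts about hyperbolic polynomials that we use.

\section{Dunkl operators, the Dunkl convolution and the peak set}\label{definitions}

The facts recalled in this section can be found in Refs.~\onlinecite{dunklxu,roslervoit26,dunkl91,humphreys90}.

Let $R$ be a reduced root system which spans $\RR^N$, not necessarily crystallographic.
We denote a positive subsystem by $R_+$, the reflection along $\balpha$ by $\sigma_{\balpha}$, and the reflection group by $W$.
A vector is called regular if it is not orthogonal to any root.
We fix a $W$-invariant function $\kappa:R\to(0,\infty)$, and we take the multiplicities to be $\beta\kappa(\balpha)/2$ with $\beta>0$.
We write $\gamma:=\sum_{\balpha\in R_+}\kappa(\balpha)$ and $x^2:=\bx\cdot\bx$.
The Dunkl operators are
\begin{equation}\label{dunkloperators}
T_i=\partial_i+\frac{\beta}{2}D_i,\qquad D_if(\bx):=\sum_{\balpha\in R_+}\kappa(\balpha)\alpha_i\frac{f(\bx)-f(\sigma_{\balpha}\bx)}{\balpha\cdot\bx}.
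\end{equation}
They commute with each other, and the bilinear form
\begin{equation}
(f,g)_\beta:=[f(T)g](\bzero)
\end{equation}
is symmetric and positive definite on real polynomials.

Denote the algebra of real $W$-invariant polynomials by $\cI$, and its ideal of elements without constant term by $\cI_+$.
For $q\in\cI$, the operator $q(T)$ maps $\cI$ to itself.
By Chevalley's theorem, $\cI$ is generated by algebraically independent homogeneous polynomials $p_1,\ldots,p_N$ of degrees $2=d_1\leq\cdots\leq d_N$, called basic invariants.
Any set of basic invariants maps the orbit space $\CCC^N/W$ homeomorphically onto $\CCC^N$, and its Jacobian is nonzero at regular points.
We use the same symbol for a vector and its orbit, and we call an orbit real if it lies in $\RR^N$.
An orbit on which all elements of $\cI$ take real values need not be real, just as a real polynomial may have complex zeros.

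The Dunkl kernel $E_\beta(\bx,\blambda)$ is the entire solution of $T_iE_\beta=\lambda_iE_\beta$ with $E_\beta(\bzero,\blambda)=1$.
The generalized Bessel function is its average
\begin{equation}
J_\beta(\bx,\blambda):=\frac{1}{|W|}\sum_{\rho\in W}E_\beta(\rho\bx,\blambda).
\end{equation}
It is $W$-invariant in each argument, its term of degree $n$ in $\bx$ has degree $n$ in $\blambda$, and $q(T)J_\beta(\cdot,\blambda)=q(\blambda)J_\beta(\cdot,\blambda)$ for $q\in\cI$.
The Dunkl convolution of the orbits $\bx$ and $\by$ is the linear functional
\begin{equation}\label{convolution}
\langle f\rangle_{\bx,\by}:=[J_\beta(\by,T)f](\bx),\qquad f\in\cI.
\end{equation}
Only finitely many terms of the series $J_\beta(\by,T)$ contribute.
The result is a polynomial which is $W$-invariant in $\bx$ and in $\by$, and it is homogeneous of the same total degree as $f$ when $f$ is homogeneous.
By the eigenvalue equation for $J_\beta$, it satisfies
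\begin{equation}\label{convolutionequations}
q(T^{\bx})\langle f\rangle_{\bx,\by}=q(T^{\by})\langle f\rangle_{\bx,\by}\quad(q\in\cI),\qquad \langle f\rangle_{\bx,\bzero}=f(\bx),
\end{equation}
where the superscript indicates the variable on which the operators act.

The positivity conjecture asserts that for real $\bx$ and $\by$ there is a compactly supported probability measure $\mu_{\bx,\by}$ on $\RR^N$ such that
\begin{equation}\label{productformula}
J_\beta(\bx,\blambda)J_\beta(\by,\blambda)=\int_{\RR^N}J_\beta(\bz,\blambda)\ud\mu_{\bx,\by}(\bz).
\end{equation}
The homogeneous terms of the functions $J_\beta(\cdot,\blambda)$ span $\cI$, so this is the same as $\langle f\rangle_{\bx,\by}=\int f\ud\mu_{\bx,\by}$ for all $f\in\cI$.
We do not assume this conjecture anywhere.

Finally, on $W$-invariant functions the Dunkl Laplacian is
\begin{equation}\label{laplacian}
\sum_{i=1}^NT_i^2=\Delta+\beta\,\bb\cdot\bnabla,\qquad \bb(\bx):=\sum_{\balpha\in R_+}\frac{\kappa(\balpha)}{\balpha\cdot\bx}\balpha,
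\end{equation}
and one half of it generates the radial Dunkl process.
Note that $\bx\cdot\bb(\bx)=\gamma$.
The peak set consists of the real solutions of $\bb(\bos)=\bos$.
It is a single regular orbit with $s^2=\gamma$; see the Appendix of Ref.~\onlinecite{andrausmiyashita15}.

\section{Properties of the strong-coupling limit}\label{mainresults}

\subsection{The addition law and its cumulants}

Here, $R$ is arbitrary, $\kappa$ is fixed, and $\beta$ tends to infinity.

\begin{theorem}\label{limittheorem}
There are basic invariants $c_1,\ldots,c_N$, of degrees $d_1,\ldots,d_N$, with the following property.
For $\bx,\by\in\CCC^N$, define $\bx\boxplus\by\in\CCC^N/W$ by
\begin{equation}\label{additionlaw}
c_i(\bx\boxplus\by)=c_i(\bx)+c_i(\by),\qquad i=1,\ldots,N.
\end{equation}
Then, for every $f\in\cI$,
\begin{equation}\label{limitequation}
\langle f\rangle_{\bx,\by}=f(\bx\boxplus\by)+O(1/\beta)
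\end{equation}
as $\beta\to\infty$, uniformly for $\bx$ and $\by$ in bounded sets.
\end{theorem}

We call the $c_i$ cumulants.
The law $\boxplus$ is commutative and associative, and it commutes with dilations.
Every quadratic invariant is a linear combination of cumulants, so $\bz=\bx\boxplus\by$ satisfies $z^2=x^2+y^2$.
In rank one this determines the law, $x\boxplus y=\sqrt{x^2+y^2}$.
The theorem follows from the fact that invariant combinations of Dunkl operators become operators of first order in the limit.

\begin{lemma}\label{derivationlemma}
Let $p\in\cI$ be homogeneous of degree $d\geq1$.
As an operator on $\cI$, $(2/\beta)^{d-1}p(T)$ is a polynomial in $1/\beta$ with constant term
\begin{equation}
L_p:=\frac{1}{d}\sum_{i=1}^N(\partial_ip)(D)\,\partial_i.
\end{equation}
The operators $L_p$ are commuting derivations of $\cI$.
If $L_pp=0$, then $p\in\cI_+^2$.
\end{lemma}

The peak set is the Gaussian distribution of this addition law, in the following sense.

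\begin{corollary}\label{peakcorollary}
Let $\bos$ belong to the peak set.
\begin{enumerate}
\item[(i)] The function $\bb\cdot\bnabla c_i$ is the constant $2c_i(\bos)$, and $c_i(\bos)=0$ whenever $d_i>2$.
In particular, if $R$ is irreducible, the peak set is the solution set of $x^2=\gamma$, $c_2(\bx)=\cdots=c_N(\bx)=0$.
\item[(ii)] For regular $\bx\in\RR^N$, the solution of $\ud\bx_t/\ud t=\bb(\bx_t)/2$ with $\bx_0=\bx$ exists and is regular for all $t\geq0$, and its orbit is $\bx\boxplus\sqrt{t}\,\bos$.
\item[(iii)] Let $R$ be irreducible with $N\geq2$, and let $\bx\in\RR^N$ satisfy $x^2=\gamma$.
Then the orbit $n^{-1/2}(\bx\boxplus\cdots\boxplus\bx)$, with $n$ terms, is real for large $n$, and its distance to the peak set is $O(n^{1-d_2/2})$.
\end{enumerate}
\end{corollary}

The equation in (ii) is obtained by dividing the radial process by $\sqrt{\beta}$ and dropping the noise.
For the classical cases, see Refs.~\onlinecite{andrausvoit19,ntw26}.

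\begin{remark}
The proof of Theorem~\ref{limittheorem} also shows that if $\blambda\in\CCC^N$ varies with $\beta$ so that $(2/\beta)^{d_i-1}p_i(\blambda)\to\eta_i$, then
\begin{equation}\label{exponentiallimit}
J_\beta(\bx,\blambda)\longrightarrow\exp\Big[\sum_{i=1}^N\eta_ic_i(\bx)\Big]
\end{equation}
degree by degree in $\bx$.
Let $R$ be irreducible and $p_1=x^2$, in which case $c_1=x^2/4\gamma$.
The scaling $\blambda=\sqrt{\beta}\by$ gives $\eta=(2y^2,0,\ldots,0)$, and we recover the limit $\exp(x^2y^2/2\gamma)$ of Ref.~\onlinecite{andrausmiyashita15}.
That scaling sees only the first cumulant.
\end{remark}

For the classical root systems the law can be written explicitly.
Let $N\geq2$, and put $[M]_j:=M(M-1)\cdots(M-j+1)$.
For real $M\geq N-1$ and integers $a,b\geq0$ with $a+b\leq N$, define
\begin{equation}\label{hdefinition}
H_M(a,b):=\sum_{j=0}^{\min(a,b)}(-1)^j\frac{[a]_j[b]_j}{j!\,[M]_j}.
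\end{equation}
This number is symmetric in $a$ and $b$, and by the Chu-Vandermonde identity it equals $[M-b]_a/[M]_a$ for $a\leq b$.
Therefore $H_M(a,b)\geq0$, $H_M(0,b)=1$, and
\begin{equation}
H_M(a,b)=\frac{[M]_{a+b}}{[M]_a[M]_b}
\end{equation}
whenever the denominator is nonzero.

Denote the standard basis of $\RR^N$ by $\{\beps_i\}$, and the elementary symmetric polynomials by $e_j(\bx)$.
We also write $\tilde e_j(\bx):=e_j(x_1^2,\ldots,x_N^2)$ and $\Pf(\bx):=x_1\cdots x_N$.
Multiplying $\kappa$ by a constant does not change the limit, so we set $\kappa=1$ on the roots $\beps_i\pm\beps_j$.
As usual, $A_{N-1}$ is placed in the hyperplane $e_1(\bx)=0$ of $\RR^N$.

\begin{lemma}\label{explicitlemma}
In type $A_{N-1}$,
\begin{equation}\label{typea}
e_j(\bx\boxplus\by)=\sum_{a+b=j}H_N(a,b)\,e_a(\bx)e_b(\by),\qquad 0\leq j\leq N.
\end{equation}
In type $B_N$, with $\kappa(\beps_i)=\nu>0$ and $M=N-1+\nu$,
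\begin{equation}\label{typeb}
\tilde e_j(\bx\boxplus\by)=\sum_{a+b=j}H_N(a,b)H_M(a,b)\,\tilde e_a(\bx)\tilde e_b(\by),\qquad 0\leq j\leq N.
\end{equation}
In type $D_N$, \eqref{typeb} holds for $j\leq N-1$ with $M=N-1$, and
\begin{equation}\label{typed}
\Pf(\bx\boxplus\by)=\Pf(\bx)+\Pf(\by).
\end{equation}
\end{lemma}

Equations \eqref{typea} and \eqref{typeb} are the finite free and rectangular convolutions, in agreement with Refs.~\onlinecite{gorinmarcus20,xu23}.
Walsh's theorem\cite{walsh22,mss22} states that for arbitrary $\bx,\by\in\RR^N$ the right-hand sides of \eqref{typea} are the elementary symmetric polynomials of $N$ real numbers.

\subsection{Reality of the addition law}

By Theorem~\ref{limittheorem}, the limit of the convolution is given by a probability measure on $\RR^N$ if and only if $\bx\boxplus\by$ is real.
Moreover, reality is necessary for \eqref{productformula} to hold with probability measures for arbitrarily large $\beta$.
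Both statements follow by applying \eqref{limitequation} to $f(\bz)=\sum_i[c_i(\bz)-c_i(\bx)-c_i(\by)]^2$, which has a positive lower bound on $\RR^N$ unless $\bx\boxplus\by$ is real.

\begin{theorem}\label{realitytheorem}
Suppose that every irreducible component of $R$ is of type $A$, $B$, $D$ or $I_2(m)$, and let $\kappa>0$ be arbitrary.
Then $\bx\boxplus\by$ is real for all $\bx,\by\in\RR^N$.
In particular, for every real $M>N-1$, the rectangular convolution \eqref{typeb} of two monic polynomials of degree $N$ with nonnegative zeros has only nonnegative zeros.
\end{theorem}

The types $C_N$ and $G_2$ are included, because they have the same Dunkl operators as $B_N$ and $I_2(6)$.
The cases $B_N$ and $D_N$ are consequences of the following statement about polynomials in three variables.

\begin{lemma}\label{mainlemma}
Let $N\geq2$, and let
\begin{equation}
\Psi(\zeta,u,v)=\sum_{a+b\leq N}\Psi_{ab}\,\zeta^{N-a-b}u^av^b,\qquad \Psi_{00}=1,\quad\Psi_{ab}\geq0,
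\end{equation}
have only real zeros in $\zeta$ for all real $u$ and $v$.
Suppose that either $M\geq N-1$ and $g=0$, or $M=N-1$ and $g$ is real with $g^2\leq\Psi_{N0}\Psi_{0N}$.
Then all zeros of
\begin{equation}\label{mainpolynomial}
\sum_{a+b\leq N}H_M(a,b)\,\Psi_{ab}\,\zeta^{N-a-b}+2g
\end{equation}
are real and nonpositive.
\end{lemma}

As an example, take $N=3$ and $\bx=\by=(1,1,1)$.
In type $B_3$, the squared coordinates of $\bx\boxplus\by$ are $2$ and $2\pm\sqrt{6/(2+\nu)}$.
In type $D_3$, they are the zeros of
\begin{equation}
\zeta^3-6\zeta^2+9\zeta-4=(\zeta-1)^2(\zeta-4).
\end{equation}
If $\by$ is replaced by $(1,1,-1)$, the polynomial of type $D_3$ becomes $\zeta(\zeta-3)^2$.
These two polynomials correspond to the extreme values of $g$, and their double zeros show that the bound on $g$ cannot be relaxed.

\subsection{Stam and entropy power inequalities}

For regular $\bx\in\RR^N$, define the Fisher information and the entropy power by
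\begin{equation}
\Phi(\bx):=|\bb(\bx)|^2,\qquad \cN(\bx):=\prod_{\balpha\in R_+}|\balpha\cdot\bx|^{2\kappa(\balpha)/\gamma}.
\end{equation}
At the remaining points of $\RR^N$ we set $1/\Phi=\cN=0$.
We denote the convex hull of the orbit of $\bx$ by $\co(W\bx)$.

\begin{theorem}\label{inequalitytheorem}
Suppose that $\boxplus$ maps pairs of real orbits to real orbits, as it does for the root systems of Theorem~\ref{realitytheorem}.
Then, for $\bx,\by\in\CCC^N$,
\begin{equation}\label{tube}
\im(\bx\boxplus\by)\in\co\big(W(\im\bx\boxplus\im\by)\big),
\end{equation}
and for $\bx,\by\in\RR^N$,
\begin{equation}\label{stamepi}
\frac{1}{\Phi(\bx\boxplus\by)}\geq\frac{1}{\Phi(\bx)}+\frac{1}{\Phi(\by)},\qquad \cN(\bx\boxplus\by)\geq\cN(\bx)+\cN(\by).
\end{equation}
Both inequalities are equalities when $\bx$ and $\by$ are multiples of elements of the peak set.
\end{theorem}

In type $A$, the inequalities \eqref{stamepi} are those of Ref.~\onlinecite{gss26}.
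We follow the strategy of that work, which combines hyperbolic polynomials with Blachman's argument.\cite{blachman65}

\section{Proof of theorems and lemmas}\label{proofs}

We treat the three subsections of Sec.~\ref{mainresults} in order, proving each lemma before the theorem that depends on it.

\subsection{Proofs of Theorem~\ref{limittheorem}, Corollary~\ref{peakcorollary} and Lemmas~\ref{derivationlemma} and \ref{explicitlemma}}

The last part of Lemma~\ref{derivationlemma} uses the Euler operator argument which is standard for rational Cherednik algebras.\cite{gordon03}

\begin{proof}[Proof of Lemma~\ref{derivationlemma}]
The $T_i$ commute for all $\beta$, so the $D_i$ commute.
For $f\in\cI$ we have $T_if=\partial_if$, and Euler's identity gives
\begin{equation}
p(T)f=\frac{1}{d}\sum_{i=1}^N(\partial_ip)(T)\,\partial_if.
\end{equation}
This is a polynomial in $\beta/2$ of degree at most $d-1$, and the coefficient of $(\beta/2)^{d-1}$ is $L_pf$.
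The operators $L_p$ preserve $\cI$ and commute, because the operators $p(T)$ do.
Each $D_i$ commutes with multiplication by invariants, so $L_p(fh)=fL_ph+hL_pf$ for $f,h\in\cI$.

On homogeneous polynomials of degree $n$, the form
\begin{equation}
(f,h)_\infty:=f(D)h=\lim_{\beta\to\infty}(2/\beta)^n(f,h)_\beta
\end{equation}
is symmetric and positive semidefinite.
Let $\cJ$ be the ideal of the full polynomial ring generated by $\cI_+$.
We claim that $(h,h)_\infty=0$ implies $h\in\cJ$.
This is clear for $n=0$, and we proceed by induction.
By the Cauchy-Schwarz inequality, $(f,D_ih)_\infty=(x_if,h)_\infty=0$ for all $f$ of degree $n-1$, so $D_ih\in\cJ$.
Therefore
\begin{equation}
Ah:=\sum_{\balpha\in R_+}\kappa(\balpha)(1-\sigma_{\balpha})h=\sum_{i=1}^Nx_iD_ih\in\cJ.
\end{equation}
With respect to any $W$-invariant inner product, $A$ is a sum of positive semidefinite operators.
It is therefore diagonalizable, and since $\kappa>0$ its kernel consists of the invariants.
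The components of $h$ in the other eigenspaces are obtained by applying polynomials in $A$ to $Ah$, and they lie in $\cJ$ because $A$ preserves $\cJ$.
The component in the kernel lies in $\cI_+$.
This proves the claim.

Now, $L_pp=d^{-1}\sum_i(\partial_ip,\partial_ip)_\infty$.
If this number vanishes, every $\partial_ip$ lies in $\cJ$.
Then $p=d^{-1}\sum_ix_i\partial_ip=\sum_jh_jp_j$ for some polynomials with $h_j(\bzero)=0$.
Averaging over $W$ gives $p\in\cI_+^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limittheorem}]
Put $P_i:=(2/\beta)^{d_i-1}p_i(T)$, with $P_i=L_{p_i}$ for $\beta=\infty$.
Let $t=(t_1,\ldots,t_N)$ be variables of degrees $d_1,\ldots,d_N$, and define a linear map $\Theta_\beta:\cI\to\RR[t]$ by
\begin{equation}
\Theta_\beta f(t):=\Big[\exp\Big(\sum_{i=1}^Nt_iP_i\Big)f\Big](\bzero).
\end{equation}
It preserves degrees, and the two algebras have the same finite dimension in each degree.
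For finite $\beta$ it is bijective, because $\Theta_\beta f=0$ implies $(f,f)_\beta=0$.
By Lemma~\ref{derivationlemma}, $\Theta_\beta=\Theta_\infty+O(1/\beta)$ in each degree.

Since the $L_{p_i}$ are derivations, $\Theta_\infty$ is a homomorphism of algebras.
On the generators,
\begin{equation}
\Theta_\infty p_j=\sum_{i:\,d_i=d_j}(L_{p_i}p_j)\,t_i+\text{(a polynomial in the $t_i$ with $d_i<d_j$)}.
\end{equation}
For each $d$, the matrix of constants $(L_{p_i}p_j)_{d_i=d_j=d}$ is invertible.
Otherwise, a nonzero linear combination $p$ of these $p_j$ would satisfy $L_pp=0$, so that $p\in\cI_+^2$, which contradicts algebraic independence.
By induction on the degree, every $t_i$ lies in the image of $\Theta_\infty$.
Hence $\Theta_\infty$ is an isomorphism, and $c_i:=\Theta_\infty^{-1}t_i$ defines basic invariants.
Writing $c=(c_1,\ldots,c_N)$, we have
\begin{equation}\label{cumulantproperties}
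f(\bx)=(\Theta_\infty f)(c(\bx)),\qquad L_{p_i}c_j=\delta_{ij},
\end{equation}
where the second relation comes from $\Theta_\infty L_{p_i}=(\partial/\partial t_i)\Theta_\infty$.

Let $F(\bx,\by):=\langle f\rangle_{\bx,\by}$.
By \eqref{convolutionequations}, each $P_i$ acting on $\by$ can be replaced by the same operator acting on $\bx$, so
\begin{equation}\label{thetaidentity}
[(\Theta_\beta\otimes\Theta_\beta)F](t,t^\prime)=(\Theta_\beta f)(t+t^\prime).
\end{equation}
In particular, $F$ is symmetric in $\bx$ and $\by$.
Because $\Theta_\infty$ is invertible, $\Theta_\beta^{-1}=\Theta_\infty^{-1}+O(1/\beta)$ in each degree.
Solving \eqref{thetaidentity} for $F$ gives
\begin{equation}
F(\bx,\by)=(\Theta_\infty f)(c(\bx)+c(\by))+O(1/\beta)
\end{equation}
coefficient by coefficient, which is \eqref{limitequation}.
Applying $\Theta_\beta^{-1}$ in the same way to $\Theta_\beta J_\beta(\cdot,\blambda)=\exp[\sum_it_i(2/\beta)^{d_i-1}p_i(\blambda)]$ gives \eqref{exponentiallimit}.
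\end{proof}

\begin{proof}[Proof of Corollary~\ref{peakcorollary}]
By \eqref{laplacian}, $L_{x^2}=2\bb\cdot\bnabla$.
Since $x^2$ is a linear combination of the quadratic $p_j$, \eqref{cumulantproperties} shows that $\bb\cdot\bnabla c_i$ is a constant, which is zero if $d_i>2$.
Its value at $\bos$ is $\bos\cdot\bnabla c_i(\bos)=d_ic_i(\bos)$.
For irreducible $R$, only $d_1$ equals $2$, and (i) follows.

Along the flow in (ii), $x_t^2=x^2+\gamma t$, and $\sum_{\balpha\in R_+}\kappa(\balpha)\log|\balpha\cdot\bx_t|$ increases.
On bounded time intervals the solution therefore stays in a compact set of regular points, so it exists for all $t\geq0$.
By (i), $c_i(\bx_t)=c_i(\bx)+tc_i(\bos)=c_i(\bx)+c_i(\sqrt{t}\,\bos)$.

The cumulants of the orbit in (iii) are $n^{1-d_i/2}c_i(\bx)$.
They are real, and they differ from those of $\bos$ by $O(n^{1-d_2/2})$.
The statement follows from the inverse function theorem for $c:\RR^N\to\RR^N$ at the regular point $\bos$.
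\end{proof}

\begin{proof}[Proof of Lemma~\ref{explicitlemma}]
We calculate at finite $\beta$.
In type $A_{N-1}$ we may work on all of $\RR^N$, because the extra direction multiplies $J_\beta$ by an exponential and so contributes ordinary addition.
Let $\cV_m$ be the space of invariants of degree at most $m$ in each variable.
In the three types considered, $W$ acts by signed permutations, so the $T_i$ preserve the polynomials of degree at most $m$ in each variable.
For $f\in\cV_m$, it follows from \eqref{convolution} and the symmetry in $\bx$ and $\by$ that $\langle f\rangle_{\bx,\by}\in\cV_m\otimes\cV_m$.

In type $B_N$, $\cV_2$ has the basis $\tilde e_0,\ldots,\tilde e_N$.
In the variables $a_i=x_i^2$,
\begin{equation}
\bb\cdot\bnabla=2\nu\sum_i\frac{\partial}{\partial a_i}+4\sum_{i<l}\frac{1}{a_i-a_l}\Big(a_i\frac{\partial}{\partial a_i}-a_l\frac{\partial}{\partial a_l}\Big).
\end{equation}
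The two sums map $\tilde e_j$ to $(N-j+1)\tilde e_{j-1}$ and $\binom{N-j+1}{2}\tilde e_{j-1}$, respectively, and $\Delta\tilde e_j=2(N-j+1)\tilde e_{j-1}$.
Put $M_\beta:=N-1+\nu+1/\beta$ and $h_j:=\tilde e_j/([N]_j[M_\beta]_j)$.
Then \eqref{laplacian} gives $\sum_iT_i^2h_j=2\beta h_{j-1}$.
By homogeneity, $\langle h_j\rangle_{\bx,\by}$ is a linear combination of the products $h_a(\bx)h_{j-a}(\by)$.
The first relation in \eqref{convolutionequations}, with $q=x^2$, forces all the coefficients to be equal, and the second shows that they equal $1$.
Thus
\begin{equation}\label{finitebeta}
\langle\tilde e_j\rangle_{\bx,\by}=\sum_{a+b=j}H_N(a,b)H_{M_\beta}(a,b)\,\tilde e_a(\bx)\tilde e_b(\by),
\end{equation}
and \eqref{typeb} follows as $\beta\to\infty$.

In type $A_{N-1}$, $\cV_1$ has the basis $e_0,\ldots,e_N$.
The operator $\sum_iT_i=\sum_i\partial_i$ maps $e_j/[N]_j$ to $e_{j-1}/[N]_{j-1}$, and the same argument gives \eqref{typea}.

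In type $D_N$, $\cV_1$ is spanned by $1$ and $\Pf$, so $\langle\Pf\rangle_{\bx,\by}=\Pf(\bx)+\Pf(\by)$ by homogeneity.
The space $\cV_2$ is spanned by $\Pf$ and the $\tilde e_j$.
A change of sign of the first coordinate is an automorphism of $R$.
When it is applied to both $\bx$ and $\by$, it leaves $\langle\tilde e_j\rangle_{\bx,\by}$ unchanged, so this polynomial has no term with exactly one factor $\Pf$.
For $j\leq N-1$, the term $\Pf(\bx)\Pf(\by)$ is excluded by its degree.
The calculation of type $B_N$ then applies with $\nu=0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{realitytheorem} and Lemma~\ref{mainlemma}}

In this subsection, hyperbolicity refers to the direction of the variable $\zeta$, and $\cC(U)$ denotes the hyperbolicity cone of $U$.
The definitions and the properties (H1)--(H4) are given in the Appendix.

\begin{proof}[Proof of Lemma~\ref{mainlemma}]
For $\delta>0$, consider $(1+\delta u\partial_\zeta)^N(1+\delta v\partial_\zeta)^N\Psi$.
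This polynomial is strictly hyperbolic by (H3).
Its coefficients are nonnegative, and those of $u^N$ and $v^N$ are strictly larger than $\Psi_{N0}$ and $\Psi_{0N}$.
The conclusion of the lemma is preserved in the limit $\delta\to0$.
We may therefore assume that $\Psi$ is strictly hyperbolic, that $\Psi_{N0},\Psi_{0N}>0$, and that $(M,g)$ belongs to the connected set
\begin{equation}
\mathcal{P}:=\{(M,0):M\geq N-1\}\cup\{(N-1,g):g^2<\Psi_{N0}\Psi_{0N}\}.
\end{equation}

We add a complex variable $w=r\rme^{\rmi\varphi}$, regarded as a pair of real variables, and we define
\begin{equation}\label{extension}
U_{M,g}(\zeta,u,v,w):=\sum_{0\leq j\leq N/2}\frac{(-|w|^2)^j}{j!\,[M]_j}(\partial_u\partial_v)^j\Psi(\zeta,u,v)+2g\re w^N.
\end{equation}
This is a real homogeneous polynomial of degree $N$ on $\RR^5$.
It is monic in $\zeta$, it equals $\Psi$ at $w=0$, and it depends continuously on $(M,g)\in\mathcal{P}$.
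By \eqref{hdefinition},
\begin{equation}\label{onthecone}
U_{M,g}=\sum_{a+b\leq N}H_M(a,b)\,\Psi_{ab}\,\zeta^{N-a-b}u^av^b+2g\re w^N\qquad\text{when }|w|^2=uv.
\end{equation}
In particular, \eqref{mainpolynomial} is $U_{M,g}(\zeta,1,1,1)$.
If $|w|^2=uv$, with $u,v\geq0$ not both zero, and $\zeta\geq0$, then \eqref{onthecone} gives
\begin{equation}\label{positiveonthecone}
U_{M,g}\geq\Psi_{N0}u^N+\Psi_{0N}v^N-2|g|(uv)^{N/2}>0.
\end{equation}
Hence it is enough to prove that $U_{M,g}$ is hyperbolic for all $(M,g)\in\mathcal{P}$.

For $r>0$, the polynomial $U=U_{M,g}$ satisfies an equation of Euler-Poisson-Darboux type,
\begin{equation}\label{epd}
4\partial_u\partial_vU-\partial_r^2U+\frac{2M+1}{r}\partial_rU+\frac{1}{r^2}\partial_\varphi^2U=0.
\end{equation}
Indeed, the last three terms map $r^{2j}$ to $4j(M-j+1)r^{2j-2}$, so the terms of the sum in \eqref{extension} cancel in consecutive pairs.
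They map $r^N\cos N\varphi$ to $2N(M+1-N)r^{N-2}\cos N\varphi$, which vanishes for $M=N-1$, the only case in which $g\neq0$.

\emph{Step 1: multiple zeros.}
Let $U$ be any hyperbolic polynomial of degree $N$ on $\RR^5$ which equals $\Psi$ at $w=0$, and suppose that it is not strictly hyperbolic.
Then there is a real point $X_0=(\zeta_0,u_0,v_0,w_0)$, with $(u_0,v_0,w_0)\neq0$, at which $U$ has a zero of multiplicity $m\geq2$ in $\zeta$.
Since $\Psi$ is strictly hyperbolic, $w_0\neq0$.
The polynomial $V:=\pm\partial_\zeta^{m-2}U$ has a zero of multiplicity exactly two at $X_0$.
By (H1) and (H2), the gradient of $V$ vanishes at $X_0$, and its Hessian form $Q$ at $X_0$ is hyperbolic with respect to every element of $\cC(U)$.
In particular, $Q$ does not vanish on this convex set, and we choose the sign of $V$ so that
\begin{equation}\label{qpositive}
Q(Z)>0\quad\text{for all }Z\in\cC(U).
\end{equation}
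We use the same letter for the associated bilinear form.
If $Z\in\cC(U)$ and $Q(Y,Z)=0$, then $Q(Y+tZ)=Q(Y)+t^2Q(Z)$ has real zeros in $t$.
Therefore
\begin{equation}\label{qnegative}
Q(Y)\leq0\quad\text{whenever }Q(Y,Z)=0\text{ for some }Z\in\cC(U).
\end{equation}
Note that $V$ satisfies every homogeneous linear differential equation for $U$ whose coefficients do not depend on $\zeta$.

\emph{Step 2: large $M$.}
As $M\to\infty$, the polynomial $U_{M,0}(\zeta,u,v,\sqrt{M}w)$ converges to
\begin{equation}
U_\infty:=\exp(-|w|^2\partial_u\partial_v)\Psi.
\end{equation}
The open positive orthant lies in $\cC(\Psi)$, because the coefficients of $\Psi$ are nonnegative.
Thus $\Psi$ is stable by (H1), and $U_\infty$ is hyperbolic by (H4).
The coordinate vectors $Y_u$ and $Y_v$ of the variables $u$ and $v$ lie in $\cC(U_\infty)$, since $\Psi(\zeta,1,0)$ and $\Psi(\zeta,0,1)$ are positive for $\zeta\geq0$.

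Suppose that $U_\infty$ is not strictly hyperbolic, and apply Step~1.
We have $\partial_rV=-2r\partial_u\partial_vV$, which at $X_0$ gives $Q(Y_u,Y_v)=0$.
This contradicts \eqref{qpositive} and \eqref{qnegative}.
Hence $U_\infty$ is strictly hyperbolic, and by (H3) so is $U_{M,0}$ for all large $M$.

\emph{Step 3: if $U=U_{M,g}$ is hyperbolic, then it is strictly hyperbolic.}
We equip the subspace $\zeta=0$ with the Lorentz form $uv-|w|^2$.
Let $\Gamma$ be its closed forward cone, given by $u,v\geq0$ and $|w|^2\leq uv$.
By \eqref{positiveonthecone}, every nonzero null vector of $\Gamma$ lies in $\cC(U)$.
By convexity, $\Gamma\setminus\{0\}\subset\cC(U)$.

Suppose that $U$ is not strictly hyperbolic, and apply Step~1.
Put $Y_0:=Y_u+Y_v$ and $Y_1:=Y_u-Y_v$.
Let $Y_2$ and $Y_3$ be the unit vectors $w_0/|w_0|$ and $\rmi w_0/|w_0|$ of the $w$-plane.
These four vectors form a Lorentz-orthonormal basis.
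Because the gradient of $V$ vanishes at $X_0$, at that point
\begin{equation}
4\partial_u\partial_vV=Q(Y_0)-Q(Y_1),\qquad\partial_r^2V=Q(Y_2),\qquad\frac{1}{r^2}\partial_\varphi^2V=Q(Y_3),
\end{equation}
and the first-order term of \eqref{epd} disappears.
We obtain
\begin{equation}\label{tracezero}
[Q(Y_0)-Q(Y_1)-Q(Y_2)]+Q(Y_3)=0.
\end{equation}

The bracket is the trace of $Q$ with respect to the Lorentz form on the span $S$ of $Y_0$, $Y_1$ and $Y_2$.
It can be calculated in any Lorentz-orthonormal basis of $S$.
By \eqref{qpositive} and compactness, $Q$ is bounded below on $\Gamma$ by a positive multiple of the squared Euclidean norm.
It therefore attains its minimum over the forward unit hyperboloid of $S$ at some vector $Z_0$.
Complete $Z_0$ to a Lorentz-orthonormal basis $Z_0,Z_1,Z_2$ of $S$.
The vectors $Z_1$ and $Z_2$ are tangent to the hyperboloid at $Z_0$, so $Q(Z_0,Z_1)=Q(Z_0,Z_2)=0$.
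By \eqref{qnegative}, $Q(Z_1)\leq0$ and $Q(Z_2)\leq0$.
The left-hand side of \eqref{tracezero} is therefore at least
\begin{equation}
Q(Z_0)+Q(Y_3)=\frac{1}{2}[Q(Z_0+Y_3)+Q(Z_0-Y_3)].
\end{equation}
This is positive by \eqref{qpositive}, because $Z_0\pm Y_3$ are nonzero null vectors of $\Gamma$.
We have reached a contradiction.

Finally, consider the set of $(M,g)\in\mathcal{P}$ for which $U_{M,g}$ is hyperbolic.
It is closed by (H3), nonempty by Step~2, and open by Step~3 and (H3).
Since $\mathcal{P}$ is connected, it is all of $\mathcal{P}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{realitytheorem}]
The Bessel function of a reducible root system is the product of those of its components, so $\boxplus$ acts on each component separately.
We may assume that $R$ is irreducible.
In type $A$, the statement is Walsh's theorem, by \eqref{typea}.

In types $B_N$ and $D_N$, put
\begin{equation}
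\Psi_{ab}:=H_N(a,b)\,\tilde e_a(\bx)\tilde e_b(\by)\geq0.
\end{equation}
For real $u$ and $v$, Walsh's theorem for the vectors $(ux_i^2)_{i=1}^N$ and $(vy_i^2)_{i=1}^N$ shows that $\Psi(\zeta,u,v)$ has only real zeros in $\zeta$.
Let $\bz=\bx\boxplus\by$.
In type $B_N$, \eqref{typeb} states that $\prod_i(\zeta+z_i^2)$ is the polynomial \eqref{mainpolynomial} with $g=0$.
In type $D_N$, we have $H_{N-1}(a,N-a)=0$ for $0<a<N$, while \eqref{typed} gives
\begin{equation}
\tilde e_N(\bz)=\Psi_{N0}+\Psi_{0N}+2\Pf(\bx)\Pf(\by).
\end{equation}
Hence $\prod_i(\zeta+z_i^2)$ is \eqref{mainpolynomial} with $M=N-1$ and $g=\Pf(\bx)\Pf(\by)$, for which $g^2=\Psi_{N0}\Psi_{0N}$.
In both cases, Lemma~\ref{mainlemma} shows that every $z_i^2$ is nonnegative, so $\bz$ is real.

In type $I_2(m)$ with $m\geq3$, we choose coordinates in which $x^2$ and $q(\bx):=\re(x_1+\rmi x_2)^m$ are basic invariants.
The real orbits are those for which $x^2\geq0$ and $-x^m\leq q(\bx)\leq x^m$, where $x^m:=(x^2)^{m/2}$.
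Up to a factor, the cumulant of degree $m$ is $c_2=q-\eta x^m$ for some constant $\eta$, which is zero for odd $m$.
Since $c_2(\bos)=0$, we have $|\eta|\leq1$.
Reality is thus expressed by $x^2\geq0$ and
\begin{equation}
-(1+\eta)x^m\leq c_2(\bx)\leq(1-\eta)x^m.
\end{equation}
These conditions are preserved by \eqref{additionlaw}, because $x^m+y^m\leq(x^2+y^2)^{m/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{inequalitytheorem}}

\begin{proof}
For $\bxi\in\RR^N$, put
\begin{equation}
G(\zeta,\bx,\by):=\prod_{\rho\in W}[\zeta-\bxi\cdot\rho(\bx\boxplus\by)].
\end{equation}
Its coefficients in $\zeta$ are invariants evaluated at $\bx\boxplus\by$, so $G$ is a real homogeneous polynomial on $\RR^{1+2N}$.
By assumption it is hyperbolic in the direction of $\zeta$, and its cone is given by $\zeta>\max_\rho\bxi\cdot\rho(\bx\boxplus\by)$.
For complex $\bx$ and $\by$ and any vector $\bz$ in the orbit $\bx\boxplus\by$, we have $G(\bxi\cdot\bz,\bx,\by)=0$.
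By (H1),
\begin{equation}
\bxi\cdot\im\bz\leq\max_{\rho\in W}\bxi\cdot\rho(\im\bx\boxplus\im\by).
\end{equation}
Since $\bxi$ is arbitrary, this is \eqref{tube}.

Now let $\bx$, $\by$ and $\bz=\bx\boxplus\by$ be real and regular.
Near this pair, $\bz$ is a holomorphic function of $(\bx,\by)$ which is real for real arguments.
Let $\dot\bz$ be its derivative in a real direction $(\ba,\ba^\prime)$.
We apply \eqref{tube} to $(\bx+\rmi\tau\ba,\by+\rmi\tau\ba^\prime)$, divide by $\tau$, and let $\tau\downarrow0$.
This gives $\dot\bz\in\co(W(\ba\boxplus\ba^\prime))$, and hence
\begin{equation}
|\dot\bz|^2\leq|\ba|^2+|\ba^\prime|^2.
\end{equation}
Choose $\ba=\theta\,\bb(\bx)$ and $\ba^\prime=(1-\theta)\bb(\by)$ with $0\leq\theta\leq1$.
Each $\bb\cdot\bnabla c_i$ is constant, so differentiating \eqref{additionlaw} gives $\dot\bz\cdot\bnabla c_i(\bz)=\bb(\bz)\cdot\bnabla c_i(\bz)$.
The gradients $\bnabla c_i(\bz)$ form a basis, so $\dot\bz=\bb(\bz)$, and
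\begin{equation}\label{blachman}
\Phi(\bx\boxplus\by)\leq\theta^2\Phi(\bx)+(1-\theta)^2\Phi(\by).
\end{equation}
Minimizing over $\theta$ gives the first inequality in \eqref{stamepi}.

The pairs considered so far are dense, because $\prod_{\balpha\in R}\balpha\cdot(\bx\boxplus\by)$ is a polynomial in $(\bx,\by)$ which does not vanish identically at $\by=\bzero$.
The function $1/\Phi$ is continuous on $\RR^N$.
Indeed, if $\bos$ lies in the chamber of $\bx$, all the terms of $\bos\cdot\bb(\bx)$ are positive, so $|\bb(\bx)|\to\infty$ at the walls.
The inequality therefore holds for all real pairs.
In particular, $\bx\boxplus\by$ is regular whenever $\bx$ is.

For the second inequality, let $\bx$ and $\by$ be regular, let $0<\theta<1$, and put $\bz=\sqrt{\theta}\,\bx\boxplus\sqrt{1-\theta}\,\by$.
Let $\bx_t$, $\by_t$ and $\bz_t$ be the flows of Corollary~\ref{peakcorollary}(ii) started at these points.
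Comparing cumulants shows that $\bz_t=\sqrt{\theta}\,\bx_t\boxplus\sqrt{1-\theta}\,\by_t$.
Consider
\begin{equation}
h(t):=\log\cN(\bz_t)-\theta\log\cN(\bx_t)-(1-\theta)\log\cN(\by_t).
\end{equation}
Along the flow, the derivative of $\log\cN$ is $\Phi/\gamma$.
Since $\Phi$ is homogeneous of degree $-2$, \eqref{blachman} gives $h^\prime(t)\leq0$.
After division by $\sqrt{t}$, the three orbits converge to the peak set, so $h(t)\to0$ as $t\to\infty$.
Hence $h(0)\geq0$.
We apply this to $\bx/\sqrt{\theta}$ and $\by/\sqrt{1-\theta}$, with $\theta=\cN(\bx)/[\cN(\bx)+\cN(\by)]$.
This gives the second inequality in \eqref{stamepi} for regular pairs, and for all real pairs by continuity.

The statement on equality follows from $a\bos\boxplus a^\prime\bos=\sqrt{a^2+a^{\prime2}}\,\bos$ for real $a$ and $a^\prime$, which is a consequence of Corollary~\ref{peakcorollary}(i).
\end{proof}

\section{Concluding remarks and discussion}\label{conclusions}

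For every root system with positive multiplicities, the Dunkl convolution freezes to an addition law on complex orbits.
The cumulants of this law give polynomial equations for the peak set, and they integrate the drift equation of the radial process.
In this sense, the appearance of Hermite and Laguerre zeros in the strong-coupling limit is an instance of a central limit theorem which holds for all irreducible root systems.

For the classical and dihedral root systems, the law preserves real orbits.
The proof also indicates why the integrality of $M$ is irrelevant in type $B_N$.
This parameter enters \eqref{epd} only through a term of first order, and that term vanishes at a multiple zero.
The condition $M\geq N-1$ serves to keep the light cone inside the hyperbolicity cone.
By \eqref{finitebeta}, the theorem has a consequence at finite coupling as well.
In type $B_N$, for real $\bx$ and $\by$ and every $\beta>0$, the mean characteristic polynomial $\langle\prod_i(\zeta-z_i^2)\rangle_{\bx,\by}$ has only nonnegative zeros.

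We expect Theorem~\ref{realitytheorem} to hold for $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ and $H_4$, but we have not proved it.
Our argument starts from the explicit formulas of Lemma~\ref{explicitlemma}, and we do not know a substitute for them in those cases.
Corollary~\ref{peakcorollary} does give reality for them when one summand is a multiple of the peak set, and for sums of sufficiently many equal terms.
A proof for all pairs would extend the inequalities of Theorem~\ref{inequalitytheorem} to these root systems, and a counterexample would disprove the positivity conjecture for large $\beta$.

Our results do not establish the positivity of \eqref{productformula} at any finite $\beta$.
The next necessary condition is that $\beta(\langle f^2\rangle_{\bx,\by}-\langle f\rangle_{\bx,\by}^2)$ have a nonnegative limit for all $f\in\cI$ and all real $\bx$ and $\by$.
It would be interesting to know whether this also follows from hyperbolicity.

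\appendix

\section{Hyperbolic polynomials}

A real homogeneous polynomial $U$ on $\RR^n$ is hyperbolic with respect to a vector $E$ if $U(E)\neq0$ and $t\mapsto U(X+tE)$ has only real zeros for every $X\in\RR^n$.
It is strictly hyperbolic if these zeros are simple whenever $X$ is not a multiple of $E$.
Its hyperbolicity cone $\cC(U)$ is the set of $X$ for which all these zeros are negative.
A polynomial is stable if it does not vanish when all its variables have positive imaginary part.
We use the following known results.

\begin{enumerate}
\item[(H1)] (G{\aa}rding.\cite{garding59})
If $U$ is hyperbolic with respect to $E$, then $\cC(U)$ is an open convex cone, and $U$ is hyperbolic with respect to each of its elements.
In particular, $U(X+\rmi Y)\neq0$ for $X\in\RR^n$ and $Y\in\cC(U)$.
If $U$ has degree at least two, its derivative in the direction $E$ is hyperbolic with respect to $E$, and the cone of the derivative contains $\cC(U)$.

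\item[(H2)] (Localization; see Sec.~3 of Ref.~\onlinecite{abg70}.)
Let $U$ be hyperbolic with respect to $E$, let $X_0\in\RR^n$, and let $t=0$ be a zero of multiplicity $m$ of $U(X_0+tE)$.
Then $U(X_0+Y)=U_m(Y)+O(|Y|^{m+1})$, where $U_m$ is homogeneous of degree $m$ and hyperbolic with respect to every element of $\cC(U)$.

\item[(H3)] (Nuij.\cite{nuij68})
Among the homogeneous polynomials of a given degree with $U(E)=1$, the hyperbolic ones form a closed set and the strictly hyperbolic ones form an open set.
If a polynomial $f$ in one variable has only real zeros and $a\neq0$ is real, then $f+af^\prime$ has only real zeros.
Each of its multiple zeros is a zero of $f$ with multiplicity larger by one.

\item[(H4)] (Lieb and Sokal.\cite{liebsokal81})
For $\tau\geq0$, the operator $1-\tau\partial_u\partial_v$ maps a stable polynomial to a stable polynomial.
By Hurwitz's theorem, so does the invertible operator $\exp(-\tau\partial_u\partial_v)=\lim_{l\to\infty}(1-\tau\partial_u\partial_v/l)^l$.
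A real stable polynomial which is monic in $\zeta$ has only real zeros in $\zeta$ when its other variables are real.
\end{enumerate}

\end{document}
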